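\documentclass[9pt,twocolumn,final]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Chrysafi--Tsinias Theorem on Sampled-Data Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chrysafi and Tsinias showed that a smooth single-input affine system is semiglobally stabilizable by sampled-data feedback, for any schedule with bounded sampling intervals, if a smooth, positive definite and proper function satisfies certain Lie algebraic conditions. We give a short, self-contained proof of this theorem and of its bounded-feedback version, each under its original hypotheses. The Leibniz rule takes the place of the Campbell--Baker--Hausdorff formula. A normalization of time exhibits the relevant brackets as leading coefficients of polynomials, and a parity argument replaces the two case-by-case inductions of the original proof. The passage from pointwise decrease to a stabilizing feedback, which the original paper quotes, is also proved.
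\end{abstract}

\section{Introduction}
Sampling makes it possible to stabilize many nonlinear systems that have no continuous stabilizing feedback; see \cite{CLSS}, and \cite{MR} for Lyapunov-like functions determined by Lie brackets. The papers \cite{T10,T12,TT} develop a Lyapunov approach to time-varying sampled-data feedback for systems
\begin{equation}\label{sys}
\dot x=F(x,u),\quad (x,u)\in\mathbb R^n\times\mathbb R^d,\quad F(0,0)=0,
\end{equation}
and apply it to the single-input affine case
\begin{equation}\label{aff}
\dot x=f(x)+ug(x),\quad (x,u)\in\mathbb R^n\times\mathbb R,\quad f(0)=0.
\end{equation}
Their conditions allow the Artstein--Sontag inequality \cite{A,S} to fail at points where a higher-order decrease is available. Chrysafi and Tsinias \cite{CT} weakened the Lie algebraic hypotheses of Tsinias and Theodosis \cite{TT} and added a criterion for bounded feedback. The later paper \cite{TT23} extends \cite{TT} in another direction, to discontinuous Lyapunov functions.

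Our purpose is to give a simpler proof of the two main results of \cite{CT}, Propositions 2 and 3 below. Several ingredients are borrowed. The control with one switch and zero mean, the expansion in iterated brackets, and the adjustment of the switching time to avoid cancellation are due to Tsinias and Theodosis \cite{TT}, \cite[Sec.~III]{TT15}. The choice of small or large inputs in the various cases follows \cite{CT}. The recursion $D\mapsto AD+DB$ for the Taylor coefficients along two flows appears in Soravia \cite[Prop.~2.9]{Sor}. In the form used here, a multiplication plus a derivation, it is the recursion of the noncommutative Bell polynomials \cite{ELM}. Our feedback rests on the familiar idea of following nearly optimal controls; compare \cite{AB,CLSS}. We prove everything that we use, and Remark 2 explains where the proof becomes shorter.

We recall the definitions from \cite{CT}. Let $F$ be locally Lipschitz, and write $\pi(t,x,w)$ for the solution of \eqref{sys} that starts from $x$ at time $0$ under the control $w$. A \emph{partition} is a sequence $0=T_1<T_2<\cdots$ with $T_i\to\infty$ and $\sup_i(T_{i+1}-T_i)<\infty$. System \eqref{sys} is \emph{semiglobally asymptotically stabilizable by sampled-data feedback (SDF-SGAS)} if the following holds. For each $R>0$ and each partition there are a set $\Omega\supset\{|x|\le R\}$ and a map $k:\mathbb R^+\times\Omega\to\mathbb R^d$, with every $k(\cdot,x)$ measurable and essentially bounded, such that for the closed loop
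\[
\dot\pi(t)=F\big(\pi(t),k(t,\pi(T_i))\big),\quad t\in[T_i,T_{i+1}),
\]
the origin is Lyapunov stable and $\pi(t)\to0$ whenever $\pi(0)\in\Omega$. The system is \emph{bounded SDF-SGAS (BSDF-SGAS)} if $k$ can also be chosen bounded on $\mathbb R^+\times\Omega$. (In \cite{CT} this bound is required only for $t$ near zero.)

The link between decrease and stabilization is the following form of \cite[Prop.~2]{TT} and \cite[Prop.~1]{CT}. Unlike \cite{CT}, we include properness of $V$ in its statement; both main results assume it anyway.

\begin{prop}
Let $V:\mathbb R^n\to\mathbb R^+$ be continuous, positive definite and proper, and let $a:\mathbb R^+\to\mathbb R^+$ be continuous and increasing with $a(0)=0$. Suppose that for each $x\ne0$ there are $\varepsilon=\varepsilon(x)>0$ and a bounded measurable control $u_x:[0,\varepsilon]\to\mathbb R^d$ with
\begin{subequations}\label{dec}
\begin{align}
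V(\pi(\varepsilon,x,u_x))&<V(x),\label{deca}\\
V(\pi(s,x,u_x))&\le a(V(x)),\quad s\in[0,\varepsilon].\label{decb}
\end{align}
\end{subequations}
Then \eqref{sys} is SDF-SGAS. It is BSDF-SGAS if, moreover,
\begin{equation}\label{bd}
\sup_{0<|x|\le R}\|u_x\|_\infty<\infty\quad\text{for every }R>0.
\end{equation}
\end{prop}

Section II states the main results. Section III proves all three propositions, and Section IV works out an example.

A smooth vector field $X$ is identified with the operator $\varphi\mapsto X\varphi:=\nabla\varphi\cdot X$, and $X_t$ denotes its local flow. Products are compositions of operators. For differential operators $D,E$ we put $[D,E]:=DE-ED$. On vector fields this is the Lie bracket, and in general it obeys the Leibniz rule $[DE,X]=[D,X]E+D[E,X]$.

\section{Main Results}
Let $f$, $g$ and $V$ be smooth. For $0\le j<\kappa$, let $\lambda_{\kappa,j}$ be the sum of the brackets $[\dots[[f,Y_1],Y_2],\dots,Y_{\kappa-1}]$ in which $j$ of the $Y_i$ equal $g$ and the others equal $f$. Thus $\lambda_{1,0}=f$. Since $[f,f]=0$, we have $\lambda_{\kappa,0}=0$ for $\kappa\ge2$, and the other $\lambda_{\kappa,j}$ are the fields defined in \cite[(2.1)]{CT}. If, for $u\in\mathbb R$, we set
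\begin{equation}\label{Lam}
\Lambda_1:=f,\qquad \Lambda_{\kappa+1}:=[\Lambda_\kappa,f+ug],
\end{equation}
then bilinearity of the bracket gives
\begin{equation}\label{gen}
\Lambda_\kappa=\sum_{j=0}^{\kappa-1}u^j\lambda_{\kappa,j}.
\end{equation}
We say that \emph{$Z(r,q)$ holds at $x$} if
\[
(\lambda_{\kappa_1,j_1}\cdots\lambda_{\kappa_\nu,j_\nu}V)(x)=0
\]
whenever $\nu\ge1$, $\kappa_1+\dots+\kappa_\nu=r$ and $j_1+\dots+j_\nu=q$.

\begin{prop}
Let $V:\mathbb R^n\to\mathbb R^+$ be smooth, positive definite and proper. Suppose that at each $x\neq0$ either $(gV)(x)\ne0$, or $(fV)(x)<0$, or there is an integer $N=N(x)\ge1$ such that
\begin{equation}\label{van}
Z(r,q)\ \text{holds for all }1\le r\le N\text{ and all }q
\end{equation}
and one of the following properties is satisfied.

\noindent\textbf{P1}: $(f^{N+1}V)(x)<0$.

\noindent\textbf{P2}: $(f^{N+1}V)(x)\le0$, together with one of these conditions:
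\begin{itemize}
\item \textbf{P2(i)}: $(\lambda_{N+1,j}V)(x)\ne0$ for some odd $j\le N$, and $Z(N+1,q)$ holds for all even $q$ with $0<q<j$.
\item \textbf{P2(ii)}: $N\ge3$ is odd, $(\lambda_{N+1,j}V)(x)\ne0$ for some odd $j\le N-2$, and $Z(N+1,q)$ holds for all even $q$ with $j<q<N$.
\item \textbf{P2(iii)}: $N$ is even and $(\lambda_{N+1,N}V)(x)<0$.
\end{itemize}
Then at every $x\ne0$ system \eqref{aff} satisfies \eqref{dec}, with $a(s)=2s$ and arbitrarily small $\varepsilon$, and it is SDF-SGAS.
\end{prop}

\begin{rem}
In \cite{CT} the vanishing conditions are imposed on products of arbitrary elements of $L\{f,g\}:=\operatorname{span}\{\lambda_{\kappa,j}\}$, where $\lambda_{\kappa,j}$ has order $\kappa$ and order $j$ with respect to $g$. Here they are imposed only on products of the generators. Our hypotheses therefore follow from those of \cite{CT}, and Propositions 2 and 3 contain the results with the same numbers there.
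\end{rem}

\begin{rem}
The proof in \cite{CT} applies two constant inputs for times $t$ and $\rho t$. It takes a Campbell--Baker--Hausdorff expansion from \cite{TT}, appeals to the linear independence of certain polynomials in $\rho$, and treats P2(i) and P2(ii) by separate inductions with two subcases at each step. We use the times $(1-\theta)t$ and $\theta t$ and obtain the expansion from the Leibniz rule. Each additional factor in a product then lowers the power of $\theta$ by one. The single bracket stands alone in the top degree, so no independence statement is needed. Choosing $\theta$ once for all coefficients removes both inductions.
\end{rem}

Two further assumptions give a bounded feedback.

\begin{prop}
Assume the hypotheses of Proposition 2, with the following changes.
\begin{itemize}
\item There are continuous functions $\eta:\mathbb R^n\to\mathbb R^+$ and $\xi:\mathbb R^+\to\mathbb R^+$ such that, for all $x$,
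\begin{equation}\label{gr}
|(fV)(x)+\eta(x)|\le\xi(|x|)\,|(gV)(x)|.
\end{equation}
\item In P2(ii) one takes $j=N$, with $N\ge1$ odd, and both P2(ii) and P2(iii) include the requirement that
\begin{equation}\label{extra}
Z(N+1,q)\ \text{holds for }0\le q\le N-1.
\end{equation}
\end{itemize}
Then \eqref{aff} is BSDF-SGAS.
\end{prop}

\section{Proof of main results}
\noindent\textbf{Proof of Proposition 1:}
Fix a partition, and put $h_i:=T_{i+1}-T_i$ and $h:=\sup_ih_i$. A \emph{level} is a number $c=2^\ell$ with $\ell\in\mathbb Z$. Let $S_c:=\{V\le c\}$, a compact set, and let $b(s):=s+a(s)$. We say that a bounded measurable control $w$ \emph{settles $x$ at level $c$ in time $\tau\ge0$} if $\pi(\cdot,x,w)$ exists on $[0,\tau+h]$ and
\begin{equation}\label{settle}
\begin{aligned}
V(\pi(t,x,w))&<b(c), && t\in[0,\tau+h],\\
V(\pi(t,x,w))&<c/2, && t\in[\tau,\tau+h].
\end{aligned}
\end{equation}

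\textbf{Step 1}: \emph{For each level $c$ there is $M_c<\infty$ such that every point of $S_c$ is settled at level $c$ by a control bounded by $M_c$.}
For fixed $(w,\tau)$ the settled points form an open set, by continuous dependence on the initial state. The union $G$ of these sets is open, and it contains $0$ (take $w=0$). If the compact set $S_c\setminus G$ were nonempty, $V$ would attain its minimum on it at some $x\ne0$. By \eqref{dec} and minimality, $u_x$ steers $x$ into $G$ while keeping $V\le a(c)<b(c)$. Concatenating controls gives $x\in G$, a contradiction. Hence $S_c\subset G$, and a finite subcover provides $M_c$.

Under \eqref{bd}, run this argument using only controls bounded by $M_c:=\sup\{\|u_x\|_\infty:x\in S_c\setminus\{0\}\}$. In that case $M_c$ is nondecreasing in $c$.

\textbf{Step 2}: \emph{The feedback.}
Let $\tau_c(x)\in[0,\infty]$ be the infimum of the times in which controls bounded by $M_c$ settle $x$ at level $c$. It is finite if $c\ge V(x)$ and infinite if $b(c)\le V(x)$. So for $x\ne0$ there is a least level $c(x)$ at which it is finite, and $c(x)<2V(x)$. For each $i$, choose a control $w_{i,x}$, bounded by $M_{c(x)}$, that settles $x$ at level $c(x)$ in a time
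\begin{equation}\label{near}
\tau<\tau_{c(x)}(x)+h_i/2.
\end{equation}
Set $k(t,x):=w_{i,x}(t-T_i)$ for $t\in[T_i,T_{i+1})$. Then $k(\cdot,x)$ is measurable and bounded by $M_{c(x)}$. Also set $c(0):=0$ and $k(\cdot,0):=0$.

\textbf{Step 3}: \emph{The closed loop.}
Write $x_i:=\pi(T_i)$. If $x_i=0$, the solution stays at $0$. Otherwise let $c:=c(x_i)$, and let $\tau$ be the time in \eqref{near} for $x=x_i$. Since $h_i\le h$, the solution exists on $[T_i,T_{i+1}]$ and satisfies $V<b(c)$ there. If $\tau\le h_i$, then $V(x_{i+1})<c/2$ by \eqref{settle}, so $c(x_{i+1})\le c/2$. If $\tau>h_i$, the unused part of $w_{i,x_i}$ settles $x_{i+1}$ at level $c$ in time $\tau-h_i$, so
\[
c(x_{i+1})\le c,\qquad \tau_c(x_{i+1})<\tau_c(x_i)-h_i/2.
\]
Thus $c(x_i)$ never increases. It cannot stay at one level forever, because $\tau_c\ge0$ and $\sum h_i=\infty$. Hence $c(x_i)\to0$. The estimate
\[
V(\pi(t))\le b(c(x_i))\le b\big(2V(\pi(0))\big),\quad t\in[T_i,T_{i+1}],
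\]
now gives attractivity and stability, as $V$ is positive definite and proper.

Given $R$, choose a level $c_0$ with $\{|x|\le R\}\subset S_{c_0}$ and let $\Omega:=\{x:c(x)\le c_0\}$. This set contains $S_{c_0}$, and $x_1\in\Omega$ implies $x_i\in\Omega$ for all $i$. Under \eqref{bd} we have $|k|\le M_{c_0}$ on $\mathbb R^+\times\Omega$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition 2:}
Fix $x\neq0$. It suffices to find, for all small $t>0$, controls on $[0,t]$ that are bounded independently of $t$ and satisfy \eqref{deca} with $\varepsilon=t$. Indeed, their trajectories stay near $x$ for small $t$, so \eqref{decb} holds with $a(s)=2s$ and Proposition 1 applies.

If $(gV)(x)\ne0$ or $(fV)(x)<0$, take a constant $u$ with $(fV)(x)+u(gV)(x)<0$. Otherwise let $N=N(x)$. For $u\in\mathbb R$ and $\theta\in(0,\frac12]$, apply the input $-\theta u/(1-\theta)$ for time $(1-\theta)t$, and then the input $u$ for time $\theta t$. This control is bounded by $|u|$. It steers $x$ to $B_t(A_t(x))$, where
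\[
X:=f+ug,\qquad A:=f-\theta X,\qquad B:=\theta X.
\]
Put $m(t):=V(B_t(A_t(x)))$. We must choose $\theta$ and $u$ so that $m(t)<m(0)$ for small $t>0$.

\textbf{Step 1}: \emph{The derivatives of $m$.}
We have $\partial_t(V\circ B_t)=B(V\circ B_t)$. So for any differential operator $D$ with smooth time-independent coefficients, the chain rule gives
\[
\frac{d}{dt}\Big[\big(D(V\circ B_t)\big)(A_t(x))\Big]=\big((AD+DB)(V\circ B_t)\big)(A_t(x)).
\]
Here $AD+DB=fD+\theta[D,X]$. Starting from the identity operator, we obtain $m^{(r)}(0)=(D_rV)(x)$, where
\begin{equation}\label{rec}
D_1=f,\qquad D_{r+1}=fD_r+\theta[D_r,X].
\end{equation}
Consider the effect of \eqref{rec} on a product of the fields \eqref{Lam}. Multiplication by $f=\Lambda_1$ adds a factor. By the Leibniz rule, $\theta[\,\cdot\,,X]$ gives a sum of products with the same number of factors, in each of which one index and the power of $\theta$ have risen by one. By induction,
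\begin{equation}\label{exp}
D_r=\theta^{r-1}\Lambda_r+\sum\theta^{r-\nu}\Lambda_{\kappa_1}\cdots\Lambda_{\kappa_\nu}.
\end{equation}
The sum runs over a finite list of tuples with $\nu\ge2$ and $\kappa_1+\dots+\kappa_\nu=r$. The list may have repetitions and depends only on $r$.

Now substitute \eqref{gen} in \eqref{exp}. By \eqref{van}, $m^{(r)}(0)=0$ for $1\le r\le N$. For $r=N+1$, each term of the sum in \eqref{exp} has degree at most $N+1-\nu<N$ in each of $\theta$ and $u$. Consequently
\[
P(u):=m^{(N+1)}(0)=\sum_{q=0}^Np_q(\theta)u^q,
\]
where the polynomials $p_q$ have these properties:
\begin{itemize}
\item[(a)] $p_0=(f^{N+1}V)(x)$, since $D_r=f^r$ when $u=0$;
\item[(b)] $p_q\equiv0$ if $Z(N+1,q)$ holds at $x$;
\item[(c)] the coefficient of $\theta^N$ in $p_q$ is $(\lambda_{N+1,q}V)(x)$, and $p_N$ has no other term.
\end{itemize}

\textbf{Step 2}: \emph{The sign of $P$.}
Fix $\theta\in(0,\frac12]$ that is not a root of any nonzero polynomial among $p_0,\dots,p_N$. By (c), $p_j(\theta)\ne0$ whenever $(\lambda_{N+1,j}V)(x)\neq0$.

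\noindent\textbf{CASE 1}: P1 holds. Then $P(0)<0$ by (a).

\noindent\textbf{CASE 2}: P2(i) holds and P1 fails. By (a) and (b), $p_q=0$ for all even $q<j$, including $q=0$, while $p_j(\theta)\ne0$. So the lowest nonzero term of $P$ has odd degree, and $P$ changes sign at $u=0$.

\noindent\textbf{CASE 3}: P2(ii) holds. As $N$ is odd, (b) gives $p_q=0$ for all even $q>j$, while $p_j(\theta)\ne0$. So $P$ has odd degree.

\noindent\textbf{CASE 4}: P2(iii) holds. By (c), the leading coefficient $p_N(\theta)$ of $P$ is negative.

In every case $P(u)<0$ for some $u$. For this $u$ and all small $t>0$,
\[
m(t)-m(0)=\frac{P(u)}{(N+1)!}\,t^{N+1}+O(t^{N+2})<0,
\]
as required. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition 3:}
We show that the controls in the preceding proof can be chosen bounded by $\xi(|x|)+1$. This gives \eqref{bd}, and Proposition 1 then applies.

By \eqref{gr}, $(fV)(x)\le\xi(|x|)|(gV)(x)|$. So if $(gV)(x)\ne0$, the constant $u=-(\xi(|x|)+1)\operatorname{sgn}(gV)(x)$ works. If $(fV)(x)<0$, take $u=0$. In Cases 1 and 2, $P(u)<0$ for some $u$ with $|u|\le1$. In the two remaining cases, \eqref{extra}, (b) and (c) give
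\[
P(u)=\theta^Nu^N(\lambda_{N+1,N}V)(x),
\]
which is negative at $u=1$ or at $u=-1$. \hfill$\blacksquare$

\section{An illustrative example}
Formula \eqref{gen} is also convenient for checking the hypotheses. Consider
\[
\dot z_1=z_2+y^3,\qquad \dot z_2=-z_1,\qquad \dot y=u,
\]
whose drift is cubic in $y$, as in \cite[Sec.~IV]{CT}. Take $V=\frac12(z_1^2+z_2^2+y^2)$. Then $gV=y$ and $fV=z_1y^3$, so \eqref{gr} holds with $\eta=0$ and $\xi(s)=s^3$. With $\partial_i:=\partial/\partial z_i$, the recursion \eqref{Lam} gives
\begin{align*}
\Lambda_2&=-3uy^2\partial_1,\\
\Lambda_3&=6u^2y\,\partial_1+3uy^2\partial_2,\\
\Lambda_4&=(3uy^2-6u^3)\partial_1-12u^2y\,\partial_2,\\
\Lambda_5&=-18u^2y\,\partial_1+(18u^3-3uy^2)\partial_2.
\end{align*}
Neither $f$ nor any of these fields differentiates in $y$. Moreover, $fV$ and the coefficients of $u$ and $u^2$ above are divisible by $y$. Hence at a nonzero point with $y=0$, condition $Z(r,q)$ holds for all $r\le5$ and $q\le2$.

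\noindent\textbf{CASE 1}: $z_1\ne0$. Then $\lambda_{4,3}V=-6z_1\ne0$, so \eqref{van} and P2(i) hold with $N=j=3$.

\noindent\textbf{CASE 2}: $z_1=0$ and $z_2\ne0$. Now $Z(4,3)$ also holds, and $\lambda_{5,3}V=18z_2\neq0$. So \eqref{van} and P2(i) hold with $N=4$ and $j=3$.

By Proposition 3, the system is BSDF-SGAS.

\section{Conclusion}
Each of the higher-order conditions of \cite{CT} forces one polynomial, produced by the recursion \eqref{rec}, to take a negative value. This gives a pointwise decrease of $V$. Compactness and a nearly time-optimal choice of controls turn that decrease into a stabilizing sampled-data feedback for every partition with bounded intervals, including partitions whose intervals shrink to zero.

\end{document}
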